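# Encoding Soft Evidence in Horn Rules Can Take Exponential Space

Claude

*Autonomous unpublished manuscript*

## Abstract

System-$Z^+$ absorbs imprecise observations by L-conditionalization, but the revised ranking is no longer described by rules. Goldszmidt and Pearl raised the possibility of *dummy rules* that would restore such a description. We determine the worst-case exponent of their length when they are Horn, may use any number of dummy atoms, and need only reproduce the ranks of conjunctions of atoms.

For fixed $\varepsilon>0$ and large $m$, there is a Horn knowledge base of length polynomial in $m$ for which $m$ reports of strength 1 require length $2^{(1-\varepsilon)m}$. Whatever the strengths, some such base requires $2^{(1/2-\varepsilon)m}$. Both exponents, 1 and 1/2, are optimal. With strengths 1, merely separating ranks at most $K$ from ranks above $D$ can require length $N^{1-\varepsilon}/\mathrm{poly}(m)$, where $N=\binom mK/\binom DK$. Length $N$ times a polynomial suffices for this task if the reports are jointly unsurprising and $K+D\le m$. No complexity-theoretic assumption is used.

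## 1 Introduction: Soft Evidence, Dummy Rules and Horn Expressions

A mechanic examining a car collects many impressions. The battery seems charged, the pump sounds normal, the plugs look dry. Any of them may be mistaken, and a diagnosis loses credibility with each impression that it contradicts. Having gathered them once, she would like to assess one diagnosis after another without reconsidering every combination of possible mistakes.

Goldszmidt and Pearl [10] model such reasoning in system-$Z^+$. General knowledge is a set of if-then rules, which induces a ranking of worlds by disbelief. When the rules are Horn, the rank of a Horn formula can be computed in polynomial time. An impression is a *type-L report*, which adds a given amount to the disbelief in every world contradicting it.

In Section 4.3 of [10] they point out a difficulty. The revised ranking has no evident description by rules, so the reports must be processed again for every hypothesis. They leave open whether dummy rules could emulate the reports and give an economical encoding. We study this question for Horn dummy rules, since these keep the system tractable.

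Our first result concerns exact emulation (Section 3). Listing all combinations of mistaken reports is essentially optimal when the reports have equal strength. Other strengths can reduce the cost to its square root, but essentially no further.

Our second result concerns approximation (Section 4). Ranks are only orders of magnitude, so one might hope that rough emulation is cheap. We find the trade-off between accuracy and length.

The table summarizes the bounds for $m$ reports, omitting polynomial factors. Each lower bound holds for some Horn base of length $m^{O(1/\varepsilon)}$, and each upper bound holds for all Horn bases and Horn reports.

| Task, on conjunctions of atoms | Strengths | Lower bound | Upper bound |
|---|---|---|---|
| Exact ranks | all 1 | $2^{(1-\varepsilon)m}$ | $2^m$ |
| Exact ranks | most favorable choice | $2^{(1/2-\varepsilon)m}$ | $2^{m/2}$ |
| Rank $\le K$ versus $>D$, for unsurprising reports and $K+D\le m$ | all 1 | $N^{1-\varepsilon}$ | $N=\binom mK/\binom DK$ |

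Section 2 gives the definitions, Section 4.4 discusses earlier work, and Section 5 concludes.

## 2 Preliminary Definitions: Emulating the Ranking $\kappa'$

A *base* $\Delta$ is a finite set of rules $\varphi\xrightarrow{\delta}\psi$ with non-negative integer strengths $\delta$. A world *verifies* such a rule if it satisfies $\varphi\wedge\psi$, and *violates* it if it satisfies $\varphi\wedge\neg\psi$. The base is *consistent* if every nonempty subset contains a rule verified by a world that violates no rule of that subset. The rank of a formula is the least rank of its models, and $\kappa(\sigma|o)=\kappa(\sigma\wedge o)-\kappa(o)$.

**Definition 2.1 (The ranking $\kappa^+$ [10])** For a consistent $\Delta$, the ranking $\kappa^+$ and the priorities $Z^+$ are the unique solution of

$$\kappa^+(\omega)=\max\bigl(\{0\}\cup\{Z^+(r)+1:\omega\text{ violates }r\}\bigr),\qquad Z^+(\varphi\xrightarrow{\delta}\psi)=\kappa^+(\varphi\wedge\psi)+\delta. \tag{1}$$

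Let $M(t)$ be the conjunction of the implications $\varphi\supset\psi$ over the rules of priority at least $t$. For every integer $t\ge0$,

$$\kappa^+(\chi)\le t\quad\text{iff}\quad\chi\wedge M(t)\text{ is satisfiable}. \tag{2}$$

A base is *Horn* if its antecedents are conjunctions of atoms and its consequents are literals. A *Horn formula* is a conjunction of Horn clauses. *Length* is the number of occurrences of atoms.

**Definition 2.2 (Reports)** A report is a Horn formula $\phi_i$ with an integer strength $L_i\ge1$. For $S\subseteq[m]=\{1,\dots,m\}$ write $L(S)=\sum_{i\in S}L_i$. L-conditionalization on $m$ reports yields the ranking

$$\kappa'(\sigma)=\gamma(\sigma)-\gamma(\top),\qquad \gamma(\sigma)=\min_{\omega\models\sigma}\bigl[\kappa^+(\omega)+L(\{i:\omega\not\models\phi_i\})\bigr]. \tag{3}$$

The reports are *unsurprising* if $\gamma(\top)=0$, that is, if they all hold in some world of rank 0.

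Eq. 3 is the result of applying Eq. 22 of [10] to each report in turn. Throughout, $\Delta$ is consistent and Horn, $m\ge2$, $0<\varepsilon<1$, and $\ell\ge m$ bounds the total length of $\Delta$ and the reports. A *target* is a conjunction, possibly empty, of atoms that occur in them.

**Definition 2.3 (Emulation)** Let $\Delta'$ be a consistent Horn base, possibly with additional *dummy* atoms, and let $o$ be a conjunction of atoms, which stands for the observation.

1. The pair is an *exact emulation* if $\kappa^+_{\Delta'}(\sigma|o)=\kappa'(\sigma)$ for every target $\sigma$.
2. It is a *$(K,D)$-emulation* if there is an integer $\theta$ such that $\kappa^+_{\Delta'}(\sigma\wedge o)\le\theta$ for every target with $\kappa'(\sigma)\le K$, and $\kappa^+_{\Delta'}(\sigma\wedge o)>\theta$ for every target with $\kappa'(\sigma)>D$.

The length of an emulation is that of $\Delta'$.

Some restriction on targets is unavoidable. With no rules and unit reports on $x_1$ and $x_2$, the worlds of rank at most 1 are the models of $x_1\vee x_2$, which is not the projection of any Horn formula. The restriction only strengthens the lower bounds. These also allow $\Delta'$ to discard $\Delta$, whereas our constructions retain $\Delta$ and its priorities.

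## 3 Exact Emulation: The Role of the Strengths

Given the strengths, let $V$ be the number of distinct sums $L(S)$, and let $B$ be the largest number of sets $S$ that have the same sum.

**Theorem 3.1** *For any strengths $L_1,\dots,L_m$, there are a Horn base of length $m^{O(1/\varepsilon)}$ and unsurprising reports of these strengths on $m$ atoms, such that every exact emulation has length at least*

$$\max\Bigl(V,\ \frac{B\,2^{-\varepsilon m}}{16m^3}\Bigr)-1.$$

Equal strengths give $B\ge2^m/(m+1)$, and all strengths satisfy $VB\ge2^m$. Applying the theorem with $\varepsilon/2$ gives the bounds $2^{(1-\varepsilon)m}$ and $2^{(1/2-\varepsilon)m}$ for large $m$.

**Theorem 3.2** *An exact emulation of length $O(2^m\ell^2)$ always exists. For each $m$ there are strengths for which every Horn base and every choice of report formulas has an exact emulation of length $2^{m/2}\ell^{O(1)}$.*

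Lemmas 3.3 and 3.4 supply the lower bound, and Lemmas 3.5 and 3.6 supply the constructions. All four are used again in Section 4.

### 3.1 From Circuits to Reports

A *monotone circuit* has binary AND and OR gates and constants. Our circuits have inputs $z_1,\dots,z_m$ and $w_e$ for $e$ in a finite set $E$. We write $F(S,W)$ for the output when the true inputs are those indexed by $S\subseteq[m]$ and $W\subseteq E$.

**Lemma 3.3** *Let $F$ be a monotone circuit that uses all its inputs, and let $R=L([m])$. There is a Horn base of length $O(|F|)$, whose atoms include $x_1,\dots,x_m$, $y_0$ and $y_e$ for $e\in E$, with the following property. The reports $(x_i,L_i)$ are unsurprising, and for each $Y\subseteq E$ the target $\sigma_Y=y_0\wedge\bigwedge_{e\in Y}y_e$ has rank*

$$\kappa'(\sigma_Y)=\min\bigl(\{L(S):F(S,E\setminus Y)=1\}\cup\{R+1\}\bigr). \tag{4}$$

*Proof.* Give each node $g$ of the circuit an atom $\langle g\rangle$, read as "$g$ has value 0", with $\langle z_i\rangle=x_i$ and $\langle w_e\rangle=y_e$. Use the following rules, all of strength $R$:

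- $\langle a\rangle\to\langle g\rangle$ and $\langle b\rangle\to\langle g\rangle$ for a gate $g=a\wedge b$;
- $\langle a\rangle\wedge\langle b\rangle\to\langle g\rangle$ for a gate $g=a\vee b$;
- $\top\to\langle g\rangle$ for a constant $g=0$;
- $\langle g\rangle\to\neg y_0$ for the output $g$.

The world in which only $y_0$ is false verifies every rule. Hence the base is consistent, every priority is $R$, and the reports are unsurprising.

Consider a model of $\sigma_Y$ that violates no rule. Let $S$ and $W\subseteq E\setminus Y$ index its false atoms $x_i$ and $y_e$. By induction, $\langle g\rangle$ is true whenever $g$ has value 0 on $(S,W)$. Since $y_0$ is true, $F(S,W)=1$, and so $F(S,E\setminus Y)=1$.

Conversely, if $F(S,E\setminus Y)=1$, setting the atoms according to their readings, with $y_0$ true, gives such a model. It contributes $L(S)$ to Eq. 3. Finally, a world that violates a rule contributes at least $R+1$, and the all-true world contributes exactly $R+1$. ∎

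In this base every assignment to the $x_i$ extends to a world of rank 0. Thus $x_i$ and $\neg x_i$ both have rank 0 when the $i$th report arrives, and the J-conditionalization of [10] with $J=L_i$ has the same effect as the report. Our lower bounds therefore also hold for sequences of type-J reports.

### 3.2 A Family That Horn Formulas Cannot Compress

Fix $1\le v\le m$, and put

$$k=4m^2,\qquad r=4m,\qquad b=\lceil\varepsilon^{-1}\log_2(kr)\rceil,\qquad d=\lceil v/b\rceil.$$

Choose a set $I$ of $k$ elements of the field $\mathbb F$ of order $2^b$, and let $E=I\times\mathbb F$. Pad each $u\in\{0,1\}^v$ with zeros and read it as the coefficients of a polynomial of degree less than $d$. Let $G_u\subseteq E$ be the graph of this polynomial on $I$.

Each $G_u$ has $k$ elements, and any two share fewer than $d$. Moreover $d\le m$, $|E|=m^{O(1/\varepsilon)}$, and

$$(kr)^d\le(kr)^{1+v/b}\le16m^3\,2^{\varepsilon v}. \tag{5}$$

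**Lemma 3.4** *Let $\emptyset\ne U\subseteq\{0,1\}^v$. Let $H$ be a Horn formula such that, for every $Y\subseteq E$, the formula $H\wedge\bigwedge_{e\in Y}y_e$ is satisfiable iff $Y\cap G_u=\emptyset$ for some $u\in U$. Then $H$ has length at least $|U|\,2^{-\varepsilon v}/(16m^3)-1$.*

*Proof.* Suppose that the length $\lambda$ of $H$ is smaller. By Eq. 5, $(\lambda+1)(kr)^d<|U|$. We shall find a set $Y$ that meets every $G_u$, together with a model of $H\wedge\bigwedge_{e\in Y}y_e$.

Treat $\bot$ as an extra atom, false in every model and serving as the head of every negative clause. For each $u\in U$ choose a model $\omega_u$ of $H\wedge\bigwedge_{e\notin G_u}y_e$. For each of the at most $\lambda+1$ atoms $a$ of $H$, let

$$U_a=\{u\in U:a\text{ is false in }\omega_u\}.$$

*Sunflowers.* Call $r$ strings a *sunflower* if their sets $G_u$ have the same pairwise intersection, its *core*. A core has fewer than $d$ elements.

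Any family of more than $(kr)^d$ strings contains a sunflower. To see this, we show by induction on $j$ that more than $(kr)^j$ strings suffice when their sets contain a common set $A$ of size $d-j$. For $j=0$ no such family exists. For $j>0$, take a maximal subfamily whose sets are pairwise disjoint outside $A$. If it has at least $r$ members, we are done. Otherwise their union outside $A$ has fewer than $kr$ elements and meets every set of the family. Some element of that union lies in more than $(kr)^{j-1}$ sets, and we add it to $A$.

**Procedure Prune**

**Input:** The families $U_a$. **Output:** A set $X\subseteq U$.

1. Let $X=U$.
2. While there are an atom $a$ and a string $u\in U_a\cap X$ that belongs to no sunflower within $U_a\cap X$, delete $u$ from $X$ and charge it to $a$.

**End Procedure**

The strings charged to one atom contain no sunflower, because the first of its members to be deleted would not have qualified. So at most $(\lambda+1)(kr)^d$ strings are deleted, and $X\ne\emptyset$. For each $a$ and $u\in U_a\cap X$, fix a sunflower within $U_a\cap X$ that contains $u$. Denote its core by $A(a,u)\subseteq G_u$.

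*Choosing $Y$.* Fix $u_0\in X$. Put each element outside $A(\bot,u_0)$ into $Y$ independently with probability $1/(2d)$. The probability that $Y$ misses some $G_u$ is at most

$$2^m e^{-(k-d)/(2d)}\le2^m e^{-2m+1/2}<1/2.$$

Now consider a clause with head $a$ and a string $u\in U_a\cap X$. Let $u_1,\dots,u_r$ be the chosen sunflower and $A$ its core. Each $\omega_{u_i}$ falsifies the head, so it falsifies some body atom $a_i$.

The sets $A(a_i,u_i)\setminus A$ are pairwise disjoint, and $Y$ meets each with probability at most $1/2$. It therefore meets all of them with probability at most $2^{-r}$. There are fewer than $4^m$ pairs of a clause and a string, and $4^m2^{-r}<1/2$.

Hence we can fix a set $Y$ that meets every $G_u$ and that, for every such pair, misses at least one of the sets $A(a_i,u_i)\setminus A$.

*The model.* Declare an atom $a$ of $H$ false iff $Y$ misses $A(a,u)$ for some $u\in U_a\cap X$. Declare all other atoms true. Then:

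- The atom $\bot$ is false, by the choice of $u_0$.
- If $e\in Y$, then $y_e$ is true. Indeed $e\in G_u$ for every $u\in U_{y_e}$, so every core $A(y_e,u)$ contains $e$.
- Every clause holds. If its head $a$ is false, then $Y$ misses some core $A=A(a,u)$. It also misses some $A(a_i,u_i)\setminus A$, so it misses $A(a_i,u_i)$. The body atom $a_i$ is therefore false.

This model contradicts the hypothesis on $H$. ∎

### 3.3 The Lower Bound

We pass strings to monotone circuits in the usual two-wire form. A *register* of length $i$ has wires $(j,0)$ and $(j,1)$ for $1\le j\le i$. It *holds* $u$ if exactly the wires $(j,u_j)$ are on, and it is *empty* if none is on. A *test* is a monotone circuit that reads a register, and possibly $z$ and $w$, and outputs 0 when the register is empty.

Suppose that a circuit in $u,z,w$ negates only subcircuits that depend on $u$ alone. It can then be made a test with a linear increase in size. Push the negations to the inputs, and conjoin the OR of the wires $(1,0)$ and $(1,1)$. In particular,

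$$P(u,w)=\bigwedge_{e\in E}\bigl([e\notin G_u]\vee w_e\bigr) \tag{6}$$

gives a test of size $m^{O(1/\varepsilon)}$ for the condition $G_u\subseteq W$.

*Proof of Theorem 3.1.* We give one base for each term of the maximum.

For the first term, apply Lemma 3.3 to $\bigwedge_{i\le m}(z_i\vee w_i)$. Then $\kappa'(\sigma_Y)=L(Y)$ for all $Y\subseteq[m]$, so the targets have at least $V$ different ranks. By Eq. 1, a base with $n$ rules produces at most $n+1$ ranks.

For the second term, take $v=m$ and identify subsets of $[m]$ with strings. Choose $t$ so that $U=\{S:L(S)=t\}$ has $B$ members. Every threshold function of $m$ variables with positive weights has a monotone circuit of size polynomial in $m$ [3]. Let $T_t$ be such a circuit for $L(S)\ge t$.

Form a register whose wire $(i,1)$ is $z_i$ and whose wire $(i,0)$ is $T_t$ with $z_i$ replaced by 0. When $L(S)=t$, this register holds $S$. Feed it to $P$, and apply Lemma 3.3 to

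$$F=T_{t+1}\vee(T_t\wedge P).$$

By Eq. 4, $\kappa'(\sigma_Y)\le t$ iff $Y$ misses $G_S$ for some $S\in U$.

Given an exact emulation, take its Horn formula $M(t+\kappa^+_{\Delta'}(o))$, and set $y_0$ and the atoms of $o$ to true. By Eq. 2, the resulting formula satisfies the hypothesis of Lemma 3.4. It is no longer than $\Delta'$. ∎

### 3.4 Constructing Dummy Rules

Let $\rho$ map targets to non-negative integers. A *program for $\rho$* is a set of definite clauses whose heads are dummy atoms. It has a dummy *goal* $g$ and dummy *switches* $s_\theta$, indexed by non-negative integers, and it must satisfy the following condition. For every target $\sigma$ and integer $t\ge0$, the goal follows from the program, $\sigma$ and the switches with $\theta>t$ iff $\rho(\sigma)>t$.

Let $h$ be the largest priority in $\Delta$, or 0 if $\Delta$ is empty.

**Lemma 3.5** *A program for $\rho$ of length $\lambda$ yields a consistent Horn base $\Delta'\supseteq\Delta$ of length $O(\ell+\lambda)$ and a dummy atom $o$ such that $\kappa^+_{\Delta'}(\sigma\wedge o)=h+1+\rho(\sigma)$ for all targets. The priorities of $\Delta$ are unchanged.*

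*Proof.* Add to $\Delta$:

- the clauses of the program and the rule $g\to\neg o$, with strength $h+1+\max\rho$;
- the rule $\top\to s_\theta$, with strength $h+\theta$, for each switch used;
- the rule $\top\to\neg o$, with strength $h$.

Extend any original world by making $o$ false and all other dummy atoms true. The extension verifies every new rule. Hence $\Delta'$ is consistent, and Eq. 1 is solved by keeping the old priorities and giving each new rule its strength as priority.

Every model of $o$ has rank at least $h+1$. For $0\le t\le\max\rho$, the formula $M(h+1+t)$ consists of the program, $g\supset\neg o$, and the switches with $\theta>t$. It is consistent with $\sigma\wedge o$ iff $\rho(\sigma)\le t$. The claim follows from Eq. 2. ∎

A *scenario* is a pair $(j,S)$ with $j\ge0$ and $S\subseteq[m]$. Its *cost* is $j+L(S)$ and its *theory* is $M(j)\wedge\bigwedge_{i\notin S}\phi_i$. It *discards* the reports in $S$, and it *admits* a target that is consistent with its theory.

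By Eqs. 2 and 3, $\gamma(\sigma)$ is the least cost of a scenario admitting $\sigma$. Here $j$ need only range over the *levels* $0$ and $Z^+(r)+1$, of which there are at most $\ell+1$.

**Lemma 3.6** *Let $\mathcal C$ be a set of scenarios that includes $(h+1,[m])$, and let $\gamma_{\mathcal C}(\sigma)$ be the least cost of a member admitting $\sigma$. Then $\gamma_{\mathcal C}$ has a program of length $O(|\mathcal C|\ell)$.*

*Proof.* The scenario $(h+1,[m])$ admits every target, so $\gamma_{\mathcal C}$ is finite. Sort the scenarios by their costs $c_1\le c_2\le\cdots$.

Copy the $i$th theory onto fresh atoms, let each original atom imply its copy, and give the negative clauses a new head $f_i$. Then $f_i$ follows from $\sigma$ iff the $i$th scenario does not admit $\sigma$. Add the fact $n_1$ and the clauses $n_i\wedge f_i\supset n_{i+1}$ and $n_i\wedge s_{c_i}\supset g$. The goal follows iff the first scenario admitting $\sigma$ has cost above $t$. ∎

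*Proof of Theorem 3.2.* By Lemma 3.5, a program for $\gamma$ gives an exact emulation. Lemma 3.6, applied to all levels and all sets $S$, proves the first claim.

For the second claim, take $a=\lceil m/2\rceil$ *light* reports of strength 1 and $m-a$ *heavy* reports of strengths $(a+1)2^i$, for $0\le i<m-a$. Let $Q=2^{m-a}$. The sets of heavy reports correspond to the integers $0\le q<Q$, with set $q$ having weight $(a+1)q$. We shall let all values of $q$ share one search through the light reports.

For a level $j$, let $\gamma_j(\sigma)$ be the least cost of a scenario $(j,S)$ admitting $\sigma$, or $\infty$ if there is none. It suffices to derive an atom $g_j$ iff $\gamma_j(\sigma)>t$, and then let $\bigwedge_j g_j$ imply $g$.

Fix $j$ and put $\theta_q=j+(a+1)q$. Let $q^*$ be the least $q$ such that $\sigma$ is admitted when set $q$ and all light reports are discarded, with $q^*=Q$ if there is none. As in Lemma 3.6, $Q$ copies let us derive an atom $n_q$ iff $q\le q^*$. For $0\le q<Q$ and $1\le i\le a$, add the clauses

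$$n_Q\supset g_j,\qquad n_q\wedge s_{\theta_q}\supset g_j,\qquad n_q\wedge s_{\theta_{q+1}}\supset e_q,\qquad e_q\wedge p_i\wedge s_{\theta_q+i}\supset g_j. \tag{7}$$

The atoms $p_i$ come from the shared search. Give each heavy report a guard atom, and let $e_q$ imply the guards of the heavy reports outside set $q$. For each set of light reports, make one copy of $M(j)$, of the light reports outside that set, and of all the heavy reports. Add its guard to the body of every clause of a heavy report. Derive $p_i$ when all copies for sets of fewer than $i$ light reports signal a contradiction.

If $q^*=Q$, the first clause of Eq. 7 correctly derives $g_j$. Otherwise $\theta_{q^*}\le\gamma_j(\sigma)<\theta_{q^*+1}$, and there are three cases.

1. If $t<\theta_{q^*}$, the second clause derives $g_j$.
2. If $t\ge\theta_{q^*+1}$, no clause of Eq. 7 fires.
3. Otherwise the first two clauses do not fire, and $e_{q^*}$ is the only $e_q$ derived. Then $p_i$ is derived iff $\gamma_j(\sigma)\ge\theta_{q^*}+i$. The last clause therefore derives $g_j$ iff $\gamma_j(\sigma)>t$.

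The total length is $(Q+2^a)\ell^{O(1)}=2^{m/2}\ell^{O(1)}$. ∎

## 4 Approximate Emulation: Trading Accuracy for Length

In this section every report has strength 1.

**Theorem 4.1** *Let $1\le K\le D\le m$ and $N=\binom mK/\binom DK$.*

1. *There are a Horn base of length $m^{O(1/\varepsilon)}$ and unsurprising reports on $m$ atoms such that every $(K,D)$-emulation has length at least $N^{1-\varepsilon}/(32m^3)-1$.*
2. *If $K+D\le m$, every Horn base with $m$ unsurprising reports has a $(K,D)$-emulation of length $O(m^2\ell N)$.*

For an integer $\beta\ge1$, call $(\Delta',o)$ a *$\beta$-approximation* if $\kappa'(\sigma)\le\kappa^+_{\Delta'}(\sigma|o)\le\beta\kappa'(\sigma)$ for all targets. It is then a $(K,\beta K)$-emulation for every $K$. For example, taking $K=\lfloor m/5\rfloor$ shows that accuracy within a factor of 2 can require length $1.25^{(1-\varepsilon)m}/m^{O(1)}$.

**Corollary 4.2** *For unsurprising reports, a $\beta$-approximation of length $e^{m/\beta}\ell^{O(1)}$ always exists, and some base of length $m^{O(1)}$ requires length $2^{m/(4\beta)}/m^{O(1)}-1$. Thus the best factor, as a function of $m$, that polynomial length guarantees is $\Theta(m/\log m)$.*

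The circuit of Section 3.3 does not suffice here, since it accepts as soon as one additional report is discarded. We need a circuit that remains selective after $D-K$ additional discards. We encode about $N$ strings as $K$-sets, so that each $D$-set contains few of them, and show that a small monotone circuit can find those few.

### 4.1 Encoding: A Sparse Tree of Sets

Assume $N\ge2$, and let $v=\lfloor\log_2N\rfloor\le m$.

**Lemma 4.3** *There is a map $\Gamma$ from binary strings of length at most $v$ to subsets of $[m]$, computed by circuits of size $m^{O(1)}$, such that:*

1. *$\Gamma(u')\subseteq\Gamma(u)$ whenever $u'$ is a prefix of $u$;*
2. *$|\Gamma(u)|=K$ whenever $|u|=v$;*
3. *a set of size at most $D$ contains $\Gamma(u)$ for at most $32m^3$ strings $u$ of any one length.*

*Proof.* For $0\le j\le K$ put

$$N_j=\prod_{i=0}^{j-1}\frac{m-i}{D-i},\qquad v_j=\lfloor\log_2N_j\rfloor.$$

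These numbers are nondecreasing, and $N_K=N$. Form a tree whose nodes at depth $j$ are the pairs $(j,u)$ with $|u|=v_j$. The parent of a node is given by truncating its string.

Each node at depth $j\ge1$ receives a label in $\{1,\dots,m-j+1\}$. The label selects, in increasing order, one of the elements of $[m]$ not selected by the node's ancestors. Let $\Gamma(u)$ consist of the elements selected at the nodes whose strings are prefixes of $u$, including $u$ itself. This gives properties 1 and 2.

To choose the labels, encode the nodes in binary as distinct elements of the field of order $4^m$. Evaluate a random polynomial of degree less than $2m^2$ at the node, read the value as an integer, and reduce it modulo $m-j+1$. For any fixed polynomial, $\Gamma$ has circuits of size $m^{O(1)}$. Any $2m^2$ labels are independent. Each value of a label has probability at most $(1+m4^{-m})/(m-j+1)$, and $(1+m4^{-m})^m<2$.

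Fix a set $S$ of size $D$ and a depth $j\ge1$. Call a node *live* if all elements selected on its path from the root lie in $S$. Let $X$ count the live nodes at depth $j$. Each term in the expansion of $X^{2m}$ depends on at most $2m^2$ labels, so we may compute its expectation as though all labels were independent.

Take a sequence of fewer than $2m$ nodes at depth $j$. Together with the root, their paths form a subtree of at most $2m^2$ nodes. Condition on any labels of this subtree that make the sequence live.

If a node at depth $j$ has its last ancestor in the subtree at depth $i$, counting the node itself, then it is live with conditional probability at most $2N_i/N_j$. That ancestor has $2^{v_j-v_i}\le2N_j/N_i$ descendants at depth $j$. Summing over the subtree, the conditional expectation of $X$ is at most $8m^2$.

Induction on the length of the sequence now gives $\mathbb E[X^{2m}]\le(8m^2)^{2m}$. By Markov's inequality, $\Pr[X>16m^2]\le4^{-m}$. There are at most $m2^m<4^m$ pairs $(S,j)$, so some polynomial gives $X\le16m^2$ for all of them.

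Finally, for a given length $i$, take the largest $j$ with $v_j\le i$. A string of length $i$ with $\Gamma(u)\subseteq S$ extends the string of a live node at depth $j$. If $j=K$, each node has one such extension. Otherwise it has at most $2^{v_{j+1}-v_j}\le2m$. This proves property 3 for sets of size $D$, and hence for smaller sets. ∎

### 4.2 Decoding: Search Without Negation

**Lemma 4.4** *There is a monotone circuit $F$ of size $m^{O(1/\varepsilon)}$ such that, whenever $|S|\le D$, we have $F(S,W)=1$ iff some $u\in\{0,1\}^v$ satisfies $\Gamma(u)\subseteq S$ and $G_u\subseteq W$.*

*Proof.* Consider an input with $|S|\le D$, and call a string $u$ *live* if $\Gamma(u)\subseteq S$. Choose a prime $p$ with $m(32m^3)^2<p\le2m(32m^3)^2$. For $\alpha\in\mathbb F_p$ define $h_\alpha(u)=\sum_j u_j\alpha^j$.

Two distinct strings of the same length collide for at most $m$ values of $\alpha$. By Lemma 4.3, for each length some $h_\alpha$ is injective on the live strings of that length.

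For $1\le i\le v$ and $\alpha,\eta\in\mathbb F_p$, we build a register $R_i(\alpha,\eta)$. Its value will be the wirewise OR of the live strings $u$ of length $i$ with $h_\alpha(u)=\eta$. Given such registers, every test $T$ satisfies

$$\bigwedge_{\alpha}\ \bigvee_{\eta}\ T\bigl(R_i(\alpha,\eta)\bigr)\ =\bigvee_{u\text{ live},\ |u|=i}T(u). \tag{8}$$

Indeed, if a live $u$ passes $T$, then by monotonicity $R_i(\alpha,h_\alpha(u))$ passes it for every $\alpha$. If no live string passes, choose an injective $h_\alpha$. Each of its registers is empty or holds a single live string, so none passes.

The registers of length 1 can be computed directly, since there are only two strings. Prefixes of live strings are live. Hence wire $(j,c)$ of $R_{i+1}(\alpha',\eta')$ should be on iff some live $u$ of length $i$ has a one-bit extension $u'$ satisfying

$$[u'_j=c]\ \wedge\ [h_{\alpha'}(u')=\eta']\ \wedge\ \bigwedge_{l\le m}\bigl([l\notin\Gamma(u')]\vee z_l\bigr).$$

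This condition on $u$ negates no $z_l$, so it is a test of size $m^{O(1)}$. Eq. 8 computes the wire from the registers of length $i$. There are $m^{O(1)}$ wires in all, and each takes $m^{O(1)}$ new gates.

To obtain $F$, apply Eq. 8 at length $v$ to the test $P$ of Eq. 6. ∎

### 4.3 Complexity Analysis

*Proof of Theorem 4.1.* Part 1 is trivial if $N<2$. Otherwise apply Lemma 3.3 to the circuit of Lemma 4.4.

If $Y$ misses some $G_u$, the set $S=\Gamma(u)$ shows that $\kappa'(\sigma_Y)\le K$. If $Y$ meets every $G_u$, no set of size at most $D$ is accepted, and so $\kappa'(\sigma_Y)>D$.

Take a $(K,D)$-emulation with threshold $\theta$. Its formula $M(\theta)$, with $y_0$ and the atoms of $o$ set to true, satisfies the hypothesis of Lemma 3.4 for $U=\{0,1\}^v$. Since $2^v>N/2$, the bound follows.

For part 2, we use a covering argument. A random $j$-subset of $[m]$ contains a given $i$-subset with probability $\binom ji/\binom mi$. Since $2^me^{-m}<1$, there is a family of at most

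$$\Bigl\lceil m\tbinom mi\big/\tbinom ji\Bigr\rceil \tag{9}$$

sets of size $j$ such that every $i$-set lies in one of them.

For each $0\le i\le K$, take such a family with $j=i+D-K$. As $i<K$ increases by one, the ratio $\binom mi/\binom ji$ is multiplied by $(m-i)/(i+1+D-K)$. This is at least 1 because $K+D\le m$. Each family therefore has at most $\lceil mN\rceil$ members.

Let $\mathcal C$ consist of $(h+1,[m])$ and the scenarios $(K-i,S)$ with $S$ in the $i$th family. The latter all have cost $D$. Since the reports are unsurprising, $\gamma_{\mathcal C}\ge\gamma=\kappa'$.

If $\kappa'(\sigma)\le K$, some model of $\sigma$ contradicts $i\le K$ reports and has prior rank at most $K-i$. Hence $\gamma_{\mathcal C}(\sigma)\le D$. Lemmas 3.5 and 3.6 give the emulation, with threshold $h+1+D$. ∎

*Proof of Corollary 4.2.* For the lower bound, take $\varepsilon=1/2$, $K=\lfloor m/(2\beta)\rfloor$ and $D=\beta K$. The claim is trivial if $K=0$. Otherwise $N\ge(m/D)^K\ge2^K$, and Theorem 4.1 applies.

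For the upper bound, cover the $i$-sets by sets of size $\beta i$, for each $1\le i\le m/\beta$. The ratio in Eq. 9 is at most $(em/(\beta i))^i\le e^{m/\beta}$. Add $\emptyset$ and $[m]$, and pair every set with every level and with $h+1$ to form $\mathcal C$.

A world of prior rank $j$ that contradicts $i$ reports satisfies the theory of a scenario in $\mathcal C$ of cost at most $j+\beta i$. Thus $\kappa'\le\gamma_{\mathcal C}\le\beta\kappa'$, and in particular $\gamma_{\mathcal C}(\top)=0$. Apply Lemmas 3.5 and 3.6. ∎

### 4.4 Relation to Knowledge Compilation and Circuit Complexity

Eiter and Lukasiewicz [7] classify the complexity of inference in system-$Z^+$ and related systems. The length of a representation is a separate issue. Selman and Kautz [15] study it for Horn approximations, and Cadoli et al. [6] study it for revised knowledge bases. Their negative results for general representations assume that the polynomial hierarchy does not collapse, and they rule out only polynomial size. Our bounds concern Horn rules alone, but are unconditional and determine the exponent.

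The closest unconditional work is that of Bessiere et al. [5], who convert clausal encodings with auxiliary atoms into monotone circuits. Their conversion, combined with classical circuit lower bounds, would already show that exact emulation can be exponentially long. However, it multiplies the length by the number of atoms, which can halve the exponent of the resulting bound.

Lemma 3.4 avoids that loss by arguing on models directly. It adapts the sunflower method of Erdős and Rado [8] and Razborov [14], on the polynomial graphs used by Andreev [2] and Alon and Boppana [1]. The pruning step resembles the removal of exceptional inputs in lifting arguments [11]. Razborov's method was related to circuits with cycles in [13].

The register in Section 3.3 is Berkowitz's pseudo-complement construction [4]. Marx [12] used hashing to let monotone circuits tolerate extra true inputs, in a parameterized setting. Lemma 4.4 combines hashing with the idea of sequential decoding [16], which keeps the circuit polynomial for all $K$ and $D$.

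The covering argument of Section 4.3 is the approximate exhaustive search of Esmer et al. [9]. They prove it optimal for algorithms that see a monotone set family only through a membership oracle, and obtain the same base 1.25 for factor 2. Theorem 4.1 shows that this quantity also governs the length of Horn emulations. Here the family has a polynomial description, and the emulation may be built from it with unlimited computation.

## 5 Conclusions

Horn dummy rules cannot in general encode the effect of soft evidence economically, even for unsurprising reports on single atoms and for targets that are conjunctions of atoms. For exact ranks, the worst-case exponent is $m$ with equal strengths and $m/2$ with the most favorable strengths. With unit strengths, polynomial length may force an error factor of order $m/\log m$.

Two questions remain. The degree of the polynomial bounding our hard bases grows as $\varepsilon$ decreases, and we do not know whether a fixed degree suffices. Nor do our arguments cover every tractable language that might replace Horn rules.
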